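# The Dimension of Joins of Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of Markov equivalent maximal ancestral graphs can be summarized by its join, the graph that keeps the arrowheads shared by all of them. We ask how many graphs must be joined to obtain a given joined graph, and call this number its *dimension*. It is the size of a smallest set of models exhibiting every causal relation that the joined graph leaves open. On $n$ vertices, $n$ graphs suffice for the join of an entire equivalence class, and for any join of directed acyclic graphs. We prove that the largest dimension of a general joined graph is $n^2-\Theta(n\log n)$, so using a separate model for every tail is asymptotically optimal in the worst case. In particular, $\Theta(\log m)$ additional variables are necessary and sufficient to make all $m(m-1)$ causal relations among $m$ variables individually possible but pairwise exclusive. We also show that deciding whether the dimension is at most $k$ is NP-complete for each $k\ge3$, and that approximating it within $n^{2-\varepsilon}$ is NP-hard.

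## 1 INTRODUCTION

Conditional independence relations rarely determine a single causal graph. One therefore reports a summary, in which some causal relations are excluded and the others are left open. Each open relation holds in some graph that fits the data, but different relations may require different graphs.

As a toy example, suppose that three symptoms $a_1,a_2,a_3$ are independent given a biomarker $h$, and that the data come from a directed acyclic graph (DAG) whose skeleton is the star centred at $h$. Any one of the edges $a_i\to h$ may be present. No two can be present together, since they would form an unshielded collider. An analyst who wants to display every open relation in a fully specified model needs three DAGs. For DAGs this number never exceeds the number of variables, because all the possible direct effects of one variable can be displayed at once.

With latent and selection variables, DAGs are replaced by the maximal ancestral graphs (MAGs) of Richardson and Spirtes (2002). Ali and Richardson (2002) summarize any set of Markov equivalent MAGs by their *join*, which has an arrowhead exactly where all of them do. The set need not be a whole equivalence class. For instance, it may consist of the members that agree with background knowledge of the form "$b$ does not cause $a$". We ask:

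> *How many Markov equivalent MAGs are needed to produce a given joined graph?*

One MAG for each tail is always enough, which gives the bound $n(n-1)$. Our main result is that this bound can be improved only by a term of order $n\log n$, and that an improvement of this order is always available. Ali and Richardson suggested that joins of whole classes may be more constrained than other joins. The dimension separates the two sharply: it is at most $n$ for the former and can be $(1-o(1))n^2$ for the latter.

To our knowledge this quantity has not been studied. Earlier work concerns which marks are possible, taken one at a time. Complete orientation rules were given by Meek (1995) for DAGs with background knowledge, and by Ali et al. (2005) and Zhang (2008) for whole classes of MAGs. Venkateswaran and Perković (2024) gave rules for restricted classes of MAGs. Wang and Zhou (2026) proved that deciding whether a single mark is possible under background knowledge is NP-hard. Like their reduction, our construction propagates marks through prescribed bi-directed edges and unshielded non-colliders. Our hardness results have a different source, since they hold when a witness for every tail is supplied with the input. For DAGs, Guo and Perković (2021) minimize a list of subclasses that displays the possible values of one total effect.

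The name comes from order theory. A join of complete DAGs is a partial order, and the least number of DAGs that produce it is its dimension in the sense of Dushnik and Miller (1941).

Section 2 gives definitions and treats the two linear cases. Section 3 constructs equivalence classes in which prescribed tails exclude one another. Section 4 proves the matching upper bound and the main theorem. Section 5 concerns computation, and Section 6 lists open questions.

## 2 BASIC DEFINITIONS

### 2.1 ANCESTRAL GRAPHS

Graphs have at most one edge between two vertices, and an edge is undirected ($-$), directed ($\to$) or bi-directed ($\leftrightarrow$). Each end of an edge carries a *mark*, which is an arrowhead or a tail. We write $a\,?\!\to b$ if there is an arrowhead at $b$, whatever the mark at $a$. The *tail $(a,b)$* is a tail at $a$ on the edge between $a$ and $b$. If $a\to b$ then $a$ is a *parent* of $b$, and $b$ is a *child* of $a$. If $a\leftrightarrow b$ they are *spouses*. Ancestors and descendants are defined by directed paths.

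**Definition 2.1** *A graph is "ancestral" if it has no directed cycle, no directed path joins the two ends of a bi-directed edge, and no endpoint of an undirected edge has an arrowhead pointing at it.*

A non-endpoint of a path is a *collider* if both of its edges on the path have an arrowhead at it. A path on three vertices is *unshielded* if its endpoints are not adjacent. A *collider path* is a path whose non-endpoints are all colliders; a single edge qualifies. It is *minimal* if no proper subsequence with the same endpoints is a collider path. It is *inducing* if each non-endpoint is an ancestor of an endpoint.

An ancestral graph is *maximal* if every two non-adjacent vertices are m-separated by some set. This holds if and only if no inducing path has non-adjacent endpoints (Richardson and Spirtes, 2002). A collider subsequence of an inducing path with the same endpoints is again inducing. Hence only minimal collider paths need to be examined when checking maximality.

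### 2.2 MARKOV EQUIVALENCE

Two MAGs are *Markov equivalent* if they have the same m-separations. We write $[\mathcal G]$ for the class of MAGs equivalent to $\mathcal G$. Zhao et al. (2005) proved the following.

**Theorem 2.1** *Two MAGs are Markov equivalent if and only if they have the same minimal collider paths.*

In particular, equivalent MAGs have the same adjacencies and unshielded colliders. To prove that two MAGs with the same adjacencies are equivalent, it suffices to show that each minimal collider path of either graph is a collider path in the other. Indeed, such a path contains a minimal collider path of the second graph. That subsequence is a collider path in the first graph, so it is the whole path.

### 2.3 JOINED GRAPHS AND THEIR DIMENSION

**Definition 2.2** (Ali and Richardson, 2002) *The "join" of a non-empty set of Markov equivalent MAGs has their adjacencies, and has an arrowhead at an edge end if and only if all of them do. A graph obtained in this way is a "joined graph". The join of $[\mathcal G]$ is written $\sup[\mathcal G]$.*

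**Definition 2.3** *The "dimension" $\dim\mathcal H$ of a joined graph $\mathcal H$ is the least size of a set of Markov equivalent MAGs whose join is $\mathcal H$.*

Suppose $\mathcal H$ is a join of members of $[\mathcal G]$. Let $\mathcal M(\mathcal H)$ be the set of members of $[\mathcal G]$ that have every arrowhead of $\mathcal H$. A non-empty subset of $\mathcal M(\mathcal H)$ has join $\mathcal H$ exactly when each tail of $\mathcal H$ occurs in one of its members. Thus $\dim\mathcal H\le n(n-1)$ on $n\ge2$ vertices. Two tails of $\mathcal H$ are *compatible* if some member of $\mathcal M(\mathcal H)$ has both.

We use two facts from Ali et al. (2005, Corollary 4.1, and Theorem 4.2 with its proof).

**Theorem 2.2** *Let $\mathcal G$ be a MAG.*

*(i) If $a\,?\!\to b-c$ in $\sup[\mathcal G]$, then $a\,?\!\to c$ in $\sup[\mathcal G]$.*

*(ii) Consider those components of the undirected part of $\sup[\mathcal G]$ that contain a vertex with an arrowhead. They are chordal. Orienting each of them acyclically without unshielded colliders, and changing nothing else, gives a member of $[\mathcal G]$.*

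### 2.4 TWO CASES OF LINEAR DIMENSION

The next statement is essentially known; for DAGs it is implicit in the local methods of Maathuis et al. (2009) and Fang and He (2020). We include it for comparison.

**Proposition 2.1** *If $\mathcal H$ has $n$ vertices, and is either the join of a whole class or a join of DAGs, then $\dim\mathcal H\le n$.*

**Proof:** It suffices to find, for each vertex $v$, a member of $\mathcal M(\mathcal H)$ with all the tails that $\mathcal H$ has at $v$. For a whole class this follows from Theorem 2.2(ii), since a chordal graph has an acyclic orientation without unshielded colliders in which a prescribed vertex has no parents.

Now let $\mathcal D_1,\mathcal D_2\in\mathcal M(\mathcal H)$ be DAGs, and let $X$ be the set of descendants of $v$ in $\mathcal D_2$, other than $v$. Let $\mathcal D_3$ agree with $\mathcal D_1$ on edges having no end in $X$, and with $\mathcal D_2$ on all other edges. No edge of $\mathcal D_2$ or $\mathcal D_3$ points out of $X$, so $\mathcal D_3$ is acyclic. Vertices of $X$ have the same parents in $\mathcal D_2$ and $\mathcal D_3$. The subgraphs induced outside $X$ have the same unshielded colliders in all three DAGs. Hence $\mathcal D_3$ is equivalent to $\mathcal D_2$, and it lies in $\mathcal M(\mathcal H)$. Every child of $v$ in $\mathcal D_1$ or $\mathcal D_2$ is a child of $v$ in $\mathcal D_3$. Apply this repeatedly to the DAGs that were joined. $\square$

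The linear order is attained. Take a star with $n-3$ leaves, and add two non-adjacent parents of all its vertices. Any leaf can be a parent of the centre. The centre always has an arrowhead, so two tails at leaves on edges of the star would create a new unshielded collider. The join of this class therefore has dimension at least $n-3$.

## 3 CONSTRUCTING EXCLUSIVE TAILS

Fix a finite set $C$. We add vertices to $C$ so that chosen sets of tails inside $C$ exclude one another.

**Definition 3.1** *A "box" is a product $A\times B$ of two disjoint subsets of $C$, and an "exclusion" is a pair of boxes. Given a list of exclusions, a set $R$ of ordered pairs of distinct elements of $C$ is "admissible" if:*

*(i) no element is both a first coordinate and a second coordinate in $R$, and*

*(ii) $R$ does not meet both boxes of any exclusion.*

Suppose there are $T$ exclusions. We index them by $t$, and index their $2T$ boxes by $\ell$, writing $A_\ell\times B_\ell$. When $\ell$ and $t$ appear together, $t$ is the exclusion to which $\ell$ belongs. Given $R$, call $\ell$ *active* if $R$ meets $A_\ell\times B_\ell$, and put

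$$D_\ell=A_\ell\cup\{c:(a,c)\in R\text{ for some }a\in A_\ell\}.$$

If $\ell$ is inactive then $D_\ell\cap B_\ell=\emptyset$.

### 3.1 A FAMILY OF EQUIVALENT GRAPHS

**Definition 3.2** *For admissible $R$, the graph $\mathcal G(R)$ has $|C|+8T$ vertices: the elements of $C$, vertices $x_t,q_t$ for each exclusion, and vertices $w_\ell,y_\ell,p_\ell$ for each box. Let $P$ be the set of all $p_\ell$, and $Q$ the set of all $q_t$. The edges are as follows.*

*(i) $a\to b$ for $(a,b)\in R$. All other pairs in $C$, and all pairs in $P$, are spouses.*

*(ii) For $c\in C$: $c\leftrightarrow p_\ell$ if $c\in D_\ell$, and $c\to p_\ell$ otherwise.*

*(iii) $x_t\leftrightarrow q_t$; $\;c\to q_t$ for $c\in C$; $\;b\to y_\ell$ for $b\in B_\ell$; $\;w_\ell\to y_\ell$; and $w_\ell\to p_\ell$.*

*(iv) Four further edges for each box:*

| | | | | |
|---|---|---|---|---|
| $\ell$ active | $x_t\leftrightarrow w_\ell$ | $w_\ell\to q_t$ | $y_\ell\to q_t$ | $y_\ell\leftrightarrow p_\ell$ |
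| $\ell$ inactive | $x_t\to w_\ell$ | $w_\ell\leftrightarrow q_t$ | $y_\ell\leftrightarrow q_t$ | $y_\ell\to p_\ell$ |

The adjacencies do not depend on $R$, and $C\cup P$ is complete. Every edge at a vertex of $P\cup Q$ has an arrowhead at that vertex, so these vertices have no children.

**Lemma 3.1** *Each $\mathcal G(R)$ is ancestral.*

**Proof:** There are no undirected edges. By Definition 3.1(i), a directed path inside $C$ has at most one edge. Every other directed edge goes forward in the order $C,x,w,y,q,p$. Hence there is no directed cycle, and no directed path joins two spouses in $C$. The same holds for spouses in $P$, which have no children.

Consider $c\leftrightarrow p_\ell$. The descendants of $c$ within $C$ lie in $D_\ell$. A directed path from $c$ to $p_\ell$ would therefore end with $c'\to p_\ell$ or with $c'\to y_\ell\to p_\ell$, for some $c'\in D_\ell$. The first is excluded by (ii). The second requires that $\ell$ is inactive and $c'\in B_\ell$, which is impossible.

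The proper descendants of $x_t$ are the vertices $w_\ell,y_\ell,p_\ell$ of its inactive boxes, and $q_t$ is not among them. This deals with the edges from $q_t$ to $x_t$ and to the inactive $w_\ell$ and $y_\ell$. Finally let $\ell$ be active. Neither $x_t$ nor $w_\ell$ has a parent, which deals with $x_t\leftrightarrow w_\ell$. The only proper descendant of $y_\ell$ is $q_t$, which deals with $y_\ell\leftrightarrow p_\ell$. $\square$

**Lemma 3.2** *The graphs $\mathcal G(R)$, for admissible $R$, are maximal and Markov equivalent.*

**Proof:** Let $\pi$ be a minimal collider path in $\mathcal G(R)$ with non-adjacent endpoints. We claim that either

(a) $\pi$ consists of some $y_\ell$ and two of its parents, or

(b) all non-endpoints of $\pi$ lie in $P\cup Q$.

In both cases $\pi$ is not inducing, and it is a collider path in every $\mathcal G(R')$. So the claim proves the lemma, by Sections 2.1 and 2.2.

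We use the following consequence of minimality.

$(*)$ If a vertex $v\in P\cup Q$ on $\pi$ is adjacent to an endpoint $\alpha$, then $v$ is next to $\alpha$ on $\pi$.

Otherwise the edge $\alpha\,?\!\to v$ would give a shorter collider path. Now let $\gamma$ be a non-endpoint of $\pi$.

Suppose $\gamma=x_t$. At most one box of $t$ is active, so the neighbours of $\gamma$ on $\pi$ are $q_t$ and an active $w_\ell$. This $w_\ell$ has only one arrowhead, so it is an endpoint. It is adjacent to $q_t$, contrary to $(*)$.

Suppose $\gamma=w_\ell$. Then $\pi$ contains $x_t\to w_\ell\leftrightarrow q_t$. So $x_t$ is an endpoint adjacent to $q_t$, again contrary to $(*)$.

Suppose $\gamma=y_\ell$. Its only spouse is $p_\ell$ or $q_t$, so one of its neighbours on $\pi$ is a parent, and hence an endpoint. Every parent of $y_\ell$ is adjacent to both $p_\ell$ and $q_t$. By $(*)$ the other neighbour is not the spouse. It is therefore also a parent, and (a) holds.

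It remains to treat the case where all non-endpoints lie in $C\cup P\cup Q$. Suppose that one of them, $\gamma$, lies in $C$. Consecutive non-endpoints are spouses, and no vertex of $Q$ has a spouse in $C\cup P\cup Q$. Hence all non-endpoints lie in $C\cup P$. As this set is complete, some endpoint $\alpha$ lies outside it. All arrowheads into $C$ come from $C\cup P$, so the vertex next to $\alpha$ is some $p\in P$. Let $\beta$ be the other endpoint. If $\beta\in C\cup P$, then $(*)$ gives $\pi=\langle\alpha,p,\beta\rangle$. Otherwise the vertex next to $\beta$ is some $p'\in P$, and minimality gives $\pi=\langle\alpha,p,\beta\rangle$ or $\pi=\langle\alpha,p,p',\beta\rangle$. In no case is $\gamma$ a non-endpoint. This contradiction establishes (b). $\square$

### 3.2 INFERRING THE EXCLUSIONS

The next lemma shows that the exclusions bind all MAGs that can take part in the join, including those that are not of the form $\mathcal G(R)$.

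**Lemma 3.3** *Let $\mathcal H$ be the join of some of the graphs $\mathcal G(R)$. Let $\mathcal G'$ belong to any set of Markov equivalent MAGs whose join is $\mathcal H$. Then the set of tails $(a,b)$ of $\mathcal G'$ with $a,b\in C$ does not meet both boxes of any exclusion.*

**Proof:** The graph $\mathcal G'$ has every arrowhead common to all $\mathcal G(R)$. An unshielded collider of $\mathcal G'$ occurs in every graph joined with it, hence in $\mathcal H$, and hence in the graphs $\mathcal G(R)$. So the unshielded non-colliders of the $\mathcal G(R)$ are non-colliders in $\mathcal G'$. Recall also that in an ancestral graph, a tail at a vertex with an arrowhead always belongs to a directed edge.

Suppose that $\mathcal G'$ has a tail $(a,b)\in A_\ell\times B_\ell$. In $\mathcal G'$ we have

$$a\leftrightarrow p_\ell,\qquad x_t\leftrightarrow q_t,\qquad x_t\,?\!\to w_\ell,$$

and the unshielded non-colliders

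$$\langle a,b,y_\ell\rangle,\qquad\langle p_\ell,y_\ell,q_t\rangle,\qquad\langle x_t,w_\ell,y_\ell\rangle .$$

The first of these is unshielded because $a\notin B_\ell$.

Since $a$ has an arrowhead, $a\to b$, and the first non-collider gives $b\to y_\ell$. Now $a\leftrightarrow p_\ell$ rules out $y_\ell\to p_\ell$, so $p_\ell\,?\!\to y_\ell$. The second non-collider gives $y_\ell\to q_t$, and the third gives $w_\ell\to y_\ell$. Thus $w_\ell$ is an ancestor of $q_t$. Then $x_t\leftrightarrow q_t$ rules out $x_t\to w_\ell$, so $x_t\leftrightarrow w_\ell$.

If this happened for both boxes $\ell,\ell'$ of $t$, then $\langle w_\ell,x_t,w_{\ell'}\rangle$ would be an unshielded collider in $\mathcal G'$. It is a non-collider in every $\mathcal G(R)$, a contradiction. $\square$

Logarithmically many exclusions are enough to separate all ordered pairs.

**Lemma 3.4** *Let $|C|=m\ge2$, and let $r\ge324\ln m$ be an integer. There is a list of $2r$ exclusions, each consisting of two disjoint boxes, such that any two different ordered pairs of distinct elements lie in opposite boxes of some exclusion.*

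**Proof:** Partition $C$ into $X,Y,Z$ by placing each element independently and uniformly at random. Form the two exclusions

$$\big(X\times(C\setminus X),\;Y\times(C\setminus Y)\big)\quad\text{and}\quad\big((C\setminus X)\times X,\;(C\setminus Y)\times Y\big).$$

In each of them the boxes are disjoint. Let $(a,b)\ne(c,d)$. If $a\ne c$, then with probability at least $3^{-4}$ we have $a\in X$, $c\in Y$ and $\{b,d\}\setminus\{a,c\}\subseteq Z$. The first exclusion then separates the two pairs. If $a=c$ then $b\ne d$, and the same argument applies to the second exclusion. With $r$ independent partitions, the probability that some two pairs remain unseparated is less than $m^4e^{-r/81}\le1$. $\square$

**Corollary 3.1** *For $m$ and $r$ as in Lemma 3.4, there is a joined graph on $m+16r$ vertices, with a set $C$ of $m$ vertices, in which all $m(m-1)$ tails inside $C$ are present and pairwise incompatible. Its dimension is at least $m(m-1)$.*

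**Proof:** Use the exclusions of Lemma 3.4. Every set $\{(a,b)\}$ is admissible. Let $\mathcal H$ be the join of the graphs $\mathcal G(\{(a,b)\})$, which are equivalent MAGs by Lemma 3.2. Then $\mathcal H$ has all the tails inside $C$. By Lemma 3.3, each member of any set of equivalent MAGs with join $\mathcal H$ has at most one of them. This applies in particular to the set $\mathcal M(\mathcal H)$. $\square$

## 4 THE LARGEST DIMENSION OF A JOINED GRAPH

We now show that the logarithmic overhead in Corollary 3.1 cannot be avoided. If two vertices have nearly the same edges in $\mathcal H$, then one can copy the behaviour of the other, and this makes two tails compatible. A counting argument then shows that many edge ends must be spent on telling vertices apart.

Throughout this section, $\mathcal H$ is a join of members of $[\mathcal G]$ on $n\ge2$ vertices, and $S$ is a set of pairwise incompatible tails of $\mathcal H$.

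**Definition 4.1** *A pair $\{a,b\}$ of distinct vertices is "good" if both $(a,b)$ and $(b,a)$ lie in $S$, and "bad" otherwise. The "type" of an ordered pair $(a,z)$ records which of five possibilities holds in $\mathcal H$: no edge, $a-z$, $a\to z$, $a\leftarrow z$, or $a\leftrightarrow z$.*

A good pair is an undirected edge in $\mathcal H$, and hence in $\sup[\mathcal G]$. For each good pair $\{a,b\}$ choose $\mathcal G_{ab}\in\mathcal M(\mathcal H)$ having the tail $(a,b)$, and likewise $\mathcal G_{ba}$. The graph $\mathcal G_{ab}$ has no other tail from $S$. So it contains $a\to b$, and every other good pair is a bi-directed edge in it.

**Lemma 4.1** *Suppose that $\{a,a'\}$, $\{a,b\}$ and $\{a',b\}$ are good. Then there is a vertex $z$ such that $\{a,z\}$ and $\{a',z\}$ are both bad, and $(a,z)$ and $(a',z)$ have different types.*

**Proof:** Suppose that there is no such $z$. We construct a member of $\mathcal M(\mathcal H)$ containing both $a\to b$ and $a'\to b$. This contradicts the choice of $S$.

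*The vertices $a$ and $a'$ have the same other neighbours.* Suppose that $z\ne a'$ is adjacent to $a$ but not to $a'$. Then $\{a',z\}$ is bad and the two types differ, so $\{a,z\}$ is good. The unshielded triple $\langle z,a,a'\rangle$ is then a collider in $\mathcal G_{a'a}$ and a non-collider in $\mathcal G_{az}$, contrary to Theorem 2.1. The same argument applies with $a$ and $a'$ exchanged.

Form $\mathcal G'$ from $\mathcal G_{ab}$ by giving each edge $\{a',z\}$, $z\ne a$, the marks of the edge $\{a,z\}$. All other edges, including $a\leftrightarrow a'$, are unchanged. Then $\mathcal G'$ contains $a\to b$ and $a'\to b$. Let $\phi$ send $a'$ to $a$ and fix all other vertices. It maps every edge of $\mathcal G'$ except $a\leftrightarrow a'$ to an edge of $\mathcal G_{ab}$ with the same marks.

*$\mathcal G'$ is ancestral.* Under $\phi$, a directed cycle, or a directed path between $a$ and $a'$, would become a closed directed walk in $\mathcal G_{ab}$. A directed path between any other two spouses would become a directed walk between spouses. If $v$ has an undirected edge in $\mathcal G'$, then $\phi(v)$ has one in $\mathcal G_{ab}$, and so has no arrowhead there. In particular $\phi(v)\ne a$, and therefore $v$ has no arrowhead in $\mathcal G'$.

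*$\mathcal G'$ has every arrowhead of $\mathcal H$.* Only the edges $\{a',z\}$ with $z\neq a$ need checking. If $\{a',z\}$ is good, as it is for $z=b$, then it has no arrowhead in $\mathcal H$. If $\{a,z\}$ is good and $z\ne b$, then $a'\leftrightarrow z$ in $\mathcal G'$. Otherwise both pairs are bad. They then have the same type, and the required arrowheads are copied from $\{a,z\}$.

*$\mathcal G'$ is maximal.* Let $\pi$ be a minimal collider path of $\mathcal G'$ with non-adjacent endpoints. Suppose that it contains both $a$ and $a'$. One of them, $u$, is not an endpoint; call the other $u'$. Let $z$ be the neighbour of $u$ on $\pi$ on the side away from $u'$. The edge $\{u',z\}$ has the same marks as $\{u,z\}$, so passing directly from $u'$ to $z$ gives a shorter collider path. Hence $\pi$ contains at most one of $a,a'$.

It follows that $\phi$ is an isomorphism from the subgraph of $\mathcal G'$ induced by $\pi$ to the subgraph of $\mathcal G_{ab}$ induced by $\phi(\pi)$. So $\phi(\pi)$ is a minimal collider path of $\mathcal G_{ab}$ with non-adjacent endpoints. The map $\phi$ preserves ancestors, and $\mathcal G_{ab}$ is maximal. Therefore $\pi$ is not inducing.

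*$\mathcal G'$ is equivalent to $\mathcal G_{ab}$.* By Theorem 2.1, each minimal collider path of $\mathcal G_{ab}$ is a collider path in $\sup[\mathcal G]$. It is therefore one in $\mathcal H$ and in $\mathcal G'$.

Conversely, let $\pi$ be as above. If $a'$ is not on $\pi$, then $\pi=\phi(\pi)$ is a collider path in $\mathcal G_{ab}$. Otherwise let $z$ be a neighbour of $a'$ on $\pi$. The edge $\{a,z\}$ lies on $\phi(\pi)$, which has at least two edges. It therefore has an arrowhead in $\sup[\mathcal G]$, and $\{a,z\}$ is bad.

Suppose that $\{a',z\}$ were good, so that $a-a'-z$ in $\sup[\mathcal G]$. By Theorem 2.2(i), $z\,?\!\to a$ would give $z\,?\!\to a'$, and $a\,?\!\to z$ would give $a\,?\!\to a'$. Both are impossible. So $\{a',z\}$ is also bad, and $(a,z)$ and $(a',z)$ have the same type.

Thus $\pi$ and $\phi(\pi)$ carry the same marks in $\mathcal H$. Since $\phi(\pi)$ is a collider path in $\mathcal H$, so is $\pi$. Hence $\pi$ is a collider path in $\mathcal G_{ab}$.

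We have shown that $\mathcal G'\in\mathcal M(\mathcal H)$, as required. $\square$

The next proof adapts the argument of Hansel (1964) and Katona and Szemerédi (1967) for covering a complete graph by bipartite graphs.

**Lemma 4.2** *There are at least $\frac n8\log_5\frac n2$ bad pairs.*

**Proof:** Let $d(a)$ be the number of bad pairs containing $a$, and let $d$ be the average of these numbers. There are $nd/2$ bad pairs, so we must show that $4d\ge\log_5(n/2)$. This is clear if $4d\ge n-2$, so assume that $4d<n-2$.

The set $U=\{a:d(a)\le2d\}$ has at least $n/2$ elements. For any $a,a'\in U$, some third vertex forms a good pair with both.

Assign to each vertex $z$ one of the five types, $\lambda(z)$, independently and uniformly at random. Say that $a\in U$ *survives* if $(a,z)$ has type $\lambda(z)$ whenever $\{a,z\}$ is bad. This has probability $5^{-d(a)}\ge5^{-2d}$. By Lemma 4.1, two vertices of $U$ that form a good pair cannot both survive. So any two survivors form a bad pair, and there are at most $2d+1$ survivors. Taking expectations,

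$$\tfrac n2\,5^{-2d}\le2d+1\le5^{2d}.$$

Hence $5^{4d}\ge n/2$. $\square$

We can now determine the largest dimension, including the order of the second term.

**Theorem 4.1** *The largest dimension of a joined graph on $n$ vertices is $n^2-\Theta(n\log n)$. More precisely, every joined graph on $n\ge2$ vertices satisfies*

$$\dim\mathcal H\le n(n-1)-\tfrac n{16}\log_5\tfrac n2,$$

*and for all large $n$ some joined graph has dimension at least $m(m-1)$, where $m=n-16\lceil324\ln n\rceil$.*

**Proof:** The lower bound is Corollary 3.1 with $r=\lceil324\ln n\rceil$.

For the upper bound, let $\mathcal H$ have $\tau$ tails. If $\tau=0$ then $\dim\mathcal H=1$, so assume that $\tau>0$. Choose a maximal collection of disjoint pairs of compatible tails, and let $S$ be the set of remaining tails. These are pairwise incompatible. One member of $\mathcal M(\mathcal H)$ for each chosen pair, and one for each element of $S$, together display all the tails. Hence

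$$\dim\mathcal H\le\tfrac12(\tau-|S|)+|S|=\tfrac12(\tau+|S|).$$

We have $\tau\le n(n-1)$. Each bad pair contributes at most one element to $S$, so Lemma 4.2 gives $|S|\le n(n-1)-\frac n8\log_5\frac n2$. The bound follows. $\square$

The graphs $\mathcal G(R)$ have no undirected edges, so the lower bound does not depend on selection variables.

**Corollary 4.1** *Let $f(m)$ be the least number of vertices that must be added to a set $C$ of size $m$ to obtain a joined graph in which all $m(m-1)$ tails inside $C$ are present and pairwise incompatible. Then $f(m)=\Theta(\log m)$.*

**Proof:** The upper bound is Corollary 3.1. For the lower bound, let $S$ be the set of tails inside $C$, and let $n=m+f(m)$. Every bad pair contains an added vertex, so there are at most $nf(m)$ bad pairs. Lemma 4.2 gives $f(m)\ge\frac18\log_5\frac m2$. $\square$

## 5 COMPUTING THE DIMENSION

Exclusions can also encode colouring problems. Let $C$ be the disjoint union of $V_1$ and $V_2$, and let $E\subseteq V_1\times V_2$ be non-empty. Fix a list of exclusions, each consisting of two disjoint boxes. Let $\kappa$ be the least number of admissible sets with union $E$. Let $\mathcal H_E$ be the join of $\mathcal G(\emptyset)$ and the graphs $\mathcal G(\{e\})$, $e\in E$.

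**Lemma 5.1** *$\kappa\le\dim\mathcal H_E\le\kappa+1$. Moreover, suppose that $R_1,\dots,R_\kappa$ are admissible with union $E$, and that each tail of $\mathcal G(\emptyset)$ occurs in some $\mathcal G(R_i)$. Then $\dim\mathcal H_E=\kappa$.*

**Proof:** The tails of $\mathcal H_E$ inside $C$ are the elements of $E$. In any set of equivalent MAGs with join $\mathcal H_E$, the tails of each member inside $C$ form a subset of $E$, and this subset is admissible by Lemma 3.3. These subsets cover $E$, which gives the lower bound.

By Definition 3.2, the tails of $\mathcal G(R)$ that are absent from $\mathcal G(\emptyset)$ are the elements of $R$, together with $(w_\ell,q_t)$ and $(y_\ell,q_t)$ for the boxes that meet $R$. So if admissible sets $R_1,\dots,R_\kappa$ have union $E$, the join of $\mathcal G(\emptyset),\mathcal G(R_1),\dots,\mathcal G(R_\kappa)$ is $\mathcal H_E$. Under the additional hypothesis, $\mathcal G(\emptyset)$ can be omitted. $\square$

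**Theorem 5.1** *The following hold even if $\mathcal H$ is given together with a list of Markov equivalent MAGs whose join it is.*

*(i) For each fixed $k\ge3$, deciding whether $\dim\mathcal H\le k$ is NP-complete.*

*(ii) For each $\varepsilon>0$, approximating $\dim\mathcal H$ within a factor $n^{2-\varepsilon}$ is NP-hard.*

**Proof:** Let $F$ be an undirected graph with $N$ vertices, at least one edge, and chromatic number $\chi$. Let $V_1,V_2$ be copies of its vertex set, and write $u_1,u_2$ for the copies of $u$. In both reductions below, $\mathcal H_E$ and the list defining it can be constructed in polynomial time.

(i) The problem is in NP, because being a MAG and Markov equivalence can be tested in polynomial time (Ali et al., 2009). Let $E$ consist of the pairs $(u_1,u_2)$. For each edge $uv$ of $F$, take the exclusion with boxes $\{u_1\}\times\{u_2\}$ and $\{v_1\}\times\{v_2\}$. Admissible subsets of $E$ correspond to independent sets, so $\kappa=\chi$.

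Let $R_1,\dots,R_\chi$ be the colour classes of an optimal colouring, and consider a box $\ell$ equal to $\{u_1\}\times\{u_2\}$. Since $\chi\ge2$, some $R_i$ omits $(u_1,u_2)$. For that $R_i$ the box is inactive and $D_\ell=A_\ell$, just as for $R=\emptyset$. Hence each tail of $\mathcal G(\emptyset)$ occurs in some $\mathcal G(R_i)$. Lemma 5.1 gives $\dim\mathcal H_E=\chi$, and $k$-colourability is NP-complete.

(ii) Let $E=V_1\times V_2$. For each vertex $u$ of $F$, with set of neighbours $\Gamma(u)$, take the two exclusions

$$\big(\{u_1\}\times V_2,\;\Gamma(u)_1\times V_2\big)\quad\text{and}\quad\big(V_1\times\{u_2\},\;V_1\times\Gamma(u)_2\big).$$

Then $n=18N$. A subset of $E$ is admissible exactly when both of its projections are independent in $F$. Products of colour classes show that $\kappa\le\chi^2$.

For a lower bound we use a standard argument for graph products (Linial and Vazirani, 1989). Take a cover of $E$ by $\kappa$ admissible sets. Each vertex $u$ lies in the first projection of at least $\chi$ of them, since the second projections of those sets cover $V_2$. Choose $s=\lceil(\kappa/\chi)\ln N\rceil$ of the sets independently at random. The expected number of vertices missed by their first projections is at most $N(1-\chi/\kappa)^s<1$. So $s$ independent sets cover $F$, and $\chi\le s<(\kappa/\chi)\ln N+1$. Together with $\chi\ge2$ and Lemma 5.1, this gives

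$$\frac{\chi^2}{2\ln N}\le\dim\mathcal H_E\le2\chi^2 .$$

Suppose that we could compute $\delta$ with $\dim\mathcal H_E\le\delta\le n^{2-\varepsilon}\dim\mathcal H_E$. Then

$$\chi\le\sqrt{2\delta\ln N}\le2\sqrt{\ln N}\,(18N)^{1-\varepsilon/2}\,\chi .$$

For large $N$ this approximates $\chi$ within $N^{1-\varepsilon/3}$, which is NP-hard (Zuckerman, 2007). $\square$

Since $1\le\dim\mathcal H\le n(n-1)$, the exponent $2$ in (ii) is best possible.

## 6 Conclusions and Future Work

For a whole equivalence class, or for a set of equivalent DAGs, one model per variable displays everything that the join leaves open. Once latent variables are combined with knowledge of arrowheads, almost every ordered pair of variables may need a model of its own. A joined graph can then leave the direction of every edge among most of its variables open, although at most one causal relation holds among those variables. A few example graphs cannot, in general, stand in for the joined graph.

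Several questions remain. The constants in the $n\log n$ term of Theorem 4.1 are far apart, and we have not tried to optimize them. We have not determined the largest dimension within equivalence classes that contain a DAG. Theorem 5.1 also leaves open the complexity of recognizing joins of two MAGs, and of computing the dimension of $\sup[\mathcal G]$.
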